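\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{col}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newcommand{\polylog}{\operatorname{polylog}}

\begin{document}
\title{The Bandwidth Threshold for Constant-Time \\ Distributed Approximation of Minimum Coloring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A proper coloring of an $n$-vertex graph $G$ is an $\alpha$-approximate minimum coloring if it uses at most $\alpha\cdot\chi(G)$ colors. Barenboim, Elkin and Gavoille (2015) showed that for every constant $\epsilon>0$ a network can compute an $O(n^{\epsilon})$-approximate minimum coloring of itself in constant randomized time, if neither local computations nor messages are limited. Heavy local computations are unavoidable unless $NP\subseteq BPP$. No such explanation was known for the large messages: to the best of our knowledge, the published lower bounds that exploit short messages stop at the ratio $4/3$.

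In this paper we prove that there is an absolute constant $C$ such that for every fixed $0<\epsilon<1/C^2$ and all large $n$, a randomized $n^{\epsilon}$-approximation algorithm that runs for $T$ rounds with $b$-bit messages has $T\cdot b\ge n^{1-C\sqrt{\epsilon}}$. The bound is unconditional and holds in graphs of diameter $2$. In particular, in the CONGEST model even a (small) {\em polynomial} approximation ratio requires {\em polynomial} time.

We also devise, for all fixed $0<\delta<\epsilon\le 1$, a randomized constant-time $n^{\epsilon}$-approximation algorithm with messages of $n^{1-\epsilon+\delta}$ bits and unlimited local computations. Consequently, messages of $n^{\beta}$ bits allow constant-time $n^{\epsilon}$-approximation for every $\epsilon>0$ if and only if $\beta\ge 1$.
\end{abstract}

\section{Introduction}
{\bf 1.1 Network-Decompositions and Minimum Coloring\\}
We consider an $n$-vertex graph $G=(V,E)$ whose vertices are processors. In each synchronous round a vertex may send $b$ bits to each of its neighbors, and may perform any local computation. The parameter $b$ is the {\em bandwidth}. The cases $b=\infty$ and $b=O(\log n)$ are known as the LOCAL and CONGEST models, respectively.

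A network-decomposition \cite{AGLP89,LS93} partitions $V$ into clusters of small diameter and labels the clusters so that adjacent ones get distinct labels. If there are $\ell$ labels, then the minimum coloring problem can be approximated within a ratio of $\ell$. To this end one vertex of every cluster learns the subgraph induced by the cluster and colors it optimally, using a palette reserved for the cluster's label. Barenboim \cite{B12} obtained in this way a ratio of $O(n^{1/2+\epsilon})$ in constant randomized time. Barenboim, Elkin and Gavoille \cite{BEG15} improved the ratio to $O(n^{\epsilon})$, for every constant $\epsilon>0$.

The decomposition of \cite{BEG15} is computed with short messages. However, learning a cluster along a spanning tree may push a quadratic number of bits through a single edge. The authors of \cite{BEG15} point out that their coloring algorithm needs both large messages and heavy local computations. They justify the latter by the NP-hardness of approximating $\chi(G)$ \cite{Z07}, and they avoid the former when coloring triangle-free graphs and graphs of large girth. This leaves open whether large messages are needed in general graphs, and if so, how large.

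\medskip\noindent{\bf 1.2 A Lower Bound for Polynomial Ratios\\}
Censor-Hillel, Khoury and Paz \cite{CKP17} proved that deciding $3$-colorability takes $\Omega(n^2/\log^2 n)$ rounds in the CONGEST model. This rules out fast algorithms with a ratio below $4/3$. Their proof splits the vertices between two players. Such a proof cannot reach a ratio of $2$, since each player can color its own part optimally with a private palette. Efron, Grossman and Khoury \cite{EGK20} introduced reductions with many players into this area, and obtained a near-linear lower bound for approximating the maximum independent set within any constant ratio below $2$. We are not aware of a published result that excludes a constant-time $n^{\epsilon}$-approximation of minimum coloring in the CONGEST model.

Our main result (Theorem \ref{lower}) excludes it in a strong sense. For an absolute constant $C$, every fixed $0<\epsilon<1/C^2$ and all large $n$, a randomized $T$-round $n^{\epsilon}$-approximation algorithm with bandwidth $b$ satisfies
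$$T\cdot b\ \ge\ n^{1-C\sqrt{\epsilon}},$$
even in graphs of diameter $2$. Thus a problem that takes $O(1)$ rounds in the LOCAL model takes $\Omega(n^{1-C\sqrt{\epsilon}}/\log n)$ rounds in the CONGEST model. It follows that every ratio $n^{o(1)}$ requires $n^{1-o(1)}$ rounds there. No complexity assumption is involved.

\medskip\noindent{\bf 1.3 Constant Time with Sublinear Messages\\}
We call a network-decomposition {\em informed} if every cluster contains a vertex that knows the subgraph induced by the cluster. We show that for every constant $k$ an informed decomposition with constant strong diameter and $O(n^{2/k}\log n)$ labels can be computed in constant randomized time with bandwidth $O(n^{1+3/k}\log n)$ (Theorem \ref{informed}). As a result, for fixed $0<\delta<\epsilon\le1$, the ratio $n^{\epsilon}$ is attained in constant randomized time with bandwidth $n^{1-\epsilon+\delta}$ (Theorem \ref{upper}).

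The two results determine the exponent of the bandwidth that the theorem of \cite{BEG15} needs. Messages of $n$ bits suffice for every $\epsilon>0$, while for every $\beta<1$ messages of $n^{\beta}$ bits fail for some $\epsilon>0$. For an individual $\epsilon$ our exponents $1-C\sqrt{\epsilon}$ and $1-\epsilon+\delta$ do not match. The constant $C$ depends on the constants in the PCP theorem, and we have not computed it.

\medskip\noindent{\bf 1.4 Our Techniques and Their Origins\\}
Following \cite{EGK20}, we reduce from set disjointness with $k$ players. In our graphs the players can share one palette if their sets intersect. Otherwise, giving each player a private palette is optimal up to a constant factor. We create this gap with known tools from hardness of approximation: short proofs of proximity \cite{BS08,D07}, the conflict graph of Feige et al.~\cite{FGLSS96}, sampling of random strings as in \cite{BS92}, and the shifting technique of Lund and Yannakakis \cite{LY94} and of Khanna, Linial and Safra \cite{KLS00}.

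By themselves these tools give no distributed lower bound. They spend at least one vertex per input bit, and to create a gap among the players these vertices have to be incident on the cut. Then the entire input can cross the cut in one round. We overcome this by laying almost $n$ instances, each of almost $n$ bits, over the {\em same} vertices. A vertex sees only a short fingerprint of the index of the instance in use, and cannot tell which instance it is. But certain {\em pairs} of vertices can tell, and edges between such pairs enforce the input. The fingerprints are inner products with points of a sphere. This geometry goes back to Behrend \cite{B46}, and to the dense Ruzsa--Szemer\'edi graphs of Alon, Moitra and Sudakov \cite{AMS12}.

Our algorithm first removes a few bottleneck vertices, and then routes inside clusters through random intermediate vertices, as in \cite{VB81}. Removing bottlenecks in order to obtain short routes with low congestion is the idea behind the hop-constrained expander decompositions of Haeupler, R\"acke and Ghaffari \cite{HRG22}. Collecting a well-connected cluster at a vertex of high degree was used by Chang and Su \cite{CS22}. What we add is a way to find the bottlenecks in a constant number of rounds, by counting walks.

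\medskip\noindent{\bf 1.5 Related Work\\}
Elkin and Neiman \cite{EN16} improved the diameter of strong network-decompositions. The LOCAL complexity of approximate coloring with few colors was studied in \cite{CR24}. For other CONGEST lower bounds on optimization problems, and for the limits of two-player reductions, see \cite{BCD19}. Censor-Hillel and Dory \cite{CD18} showed that another algorithm of \cite{BEG15}, the one for directed spanners, requires large messages when the stretch is at least $5$. Graphs of Ruzsa--Szemer\'edi type were used for streaming lower bounds on coloring in \cite{ASY25}. Probabilistically checkable proofs were combined with communication problems in fine-grained complexity \cite{ARW17}, and were used for locality lower bounds in \cite{FHY26}.

\section{Preliminaries}
We write $[m]=\{1,\dots,m\}$. The vertices have distinct IDs from $[n]$. Each vertex knows $n$ and the IDs of its neighbors, and has private random bits. A {\em word} is $O(\log n)$ bits, and a color is named by a word. The subgraph induced by $U\subseteq V$ is denoted $G(U)$. The {\em strong diameter} of $U$ is the diameter of $G(U)$. An event holds {\em with high probability} if its probability is at least $1-n^{-c}$, for an arbitrarily large constant $c$. The {\em distance} between two strings of equal length is the fraction of positions in which they differ.

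We use the Chernoff bound in the following form. If a sum of independent $[0,1]$-valued variables has expectation at most $R/6$, then it is at least $R$ with probability at most $2^{-R}$. In addition, we rely on four published results.

\begin{fact}[\cite{CKS03}]\label{disj}
Suppose that $k\ge2$ players hold subsets $X_1,\dots,X_k$ of a set ${\cal U}$, and communicate by writing on a blackboard. The subsets are promised either to have a common element or to be pairwise disjoint. A randomized protocol that distinguishes these cases with probability at least $2/3$ writes $\Omega(|{\cal U}|/(k\log k))$ bits.
\end{fact}

\begin{fact}[\cite{S96}]\label{code}
There are an integer $c_0$ and a constant $0<\delta_0<1$ such that for every power of two $m$ there is a map $\mathrm{Enc}:\{0,1\}^m\to\{0,1\}^{c_0m}$ with the following properties. Distinct codewords are at distance at least $\delta_0$, every codeword starts with its message, and the map is computed by a circuit of size $O(m)$.
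\end{fact}

\begin{fact}[Proofs of proximity \cite{BS08,D07}]\label{pcpp}
For every constant $\eta>0$ there is a constant $q_0$ such that every Boolean circuit $\Gamma$ of size $s$ has a randomized verifier with the following properties. The verifier non-adaptively reads $q_0$ bits of an input $z$ and of a proof $\pi$ of length $s\cdot\polylog s$. If $\Gamma$ accepts $z$, then with some proof the verifier always accepts. If $z$ is at distance at least $\eta$ from every input that $\Gamma$ accepts, then with any proof the verifier accepts with probability at most $1/2$.
\end{fact}

\begin{fact}[\cite{BEG15}, Sections 3 and 4]\label{beg}
For every constant $k$, an $n$-vertex graph can be partitioned into clusters of strong diameter at most $3^k$, and the clusters can be given $O(n^{2/k}\log n)$ labels so that adjacent clusters get distinct labels, in $O(1)$ rounds of the CONGEST model, with high probability.
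\end{fact}

\section{The Lower Bound}\label{sc:lower}
Fix an integer $d\ge3$, and let the number of players $k$ be sufficiently large in terms of $d$. In this section the constant hidden in $k^{O(d)}$ is absolute. Set
$$M=k^d,\qquad L=d\cdot k\cdot M,\qquad P=[L]^d .$$
The elements of $P$ are called {\em points}. The squared Euclidean norm takes at most $dM^2$ values on $[M]^d$. Let $J$ be the set of all vectors of $[M]^d$ on which it takes its most frequent value. The elements of $J$ are called {\em directions}. We have
\begin{equation}\label{sizes}
|J|\ge k^{d^2-2d}/d,\qquad k^{d^2}\le|P|\le k^{d^2+2d}.
\end{equation}
Since all directions have the same norm, for $j,j'\in J$ it holds that
\begin{equation}\label{sphere}
\langle j',j\rangle=\|j\|^2\quad\mbox{if and only if}\quad j'=j .
\end{equation}

The universe of the disjointness problem is ${\cal U}=J\times P$. The input $X_i\subseteq{\cal U}$ of player $i$ consists of the {\em rows} $X_{i,j}=\{x\in P \mid (j,x)\in X_i\}$, $j\in J$. The {\em fingerprint} of $(j,x)\in{\cal U}$ at a point $p$ is
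$$f_p(j,x)=(\langle j,p\rangle,\langle x,p\rangle).$$
It belongs to the set $Y=[dL^2]^2$, whose size is $k^{O(d)}$. A non-zero linear form vanishes on at most $L^{d-1}$ points. Hence two distinct elements of ${\cal U}$ have equal fingerprints at no more than $|P|/L$ points.

\subsection{Tables and Tests}
We start with a way to certify that a pair $(j,x)$ has a given fingerprint, and that $x$ belongs to a given set. Nothing in this subsection depends on the players' inputs.

Let $m$ be the smallest power of two which is at least $|P|$. We write subsets of $P$ as $m$-bit strings. We write elements of ${\cal U}$ as $\ell$-bit strings, where $\ell=O(\log m)$ is a power of two, and thus divides $m$. Consider the following circuits.
\begin{itemize}
\item The circuit $\Gamma$ has an input with two halves of $c_0m$ bits each. It accepts if the first half is $\mathrm{Enc}(X)$ and the second half is $m/\ell$ copies of $\mathrm{Enc}(j,x)$, for some $X\subseteq P$ and $(j,x)\in{\cal U}$ with $x\in X$.
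\item For $p\in P$ and $y\in Y$, the circuit $\Gamma_{p,y}$ has an input of $c_0\ell$ bits. It accepts if the input is $\mathrm{Enc}(j,x)$, for some $(j,x)\in{\cal U}$ with $f_p(j,x)=y$.
\end{itemize}
A circuit recognizes a codeword by encoding its prefix again, and recognizes a direction by computing its norm. Therefore $\Gamma$ has size $m\cdot\polylog m$, and each $\Gamma_{p,y}$ has size $\polylog m$. We apply Fact \ref{pcpp} to all these circuits with $\eta=\delta_0/4$.

A {\em table} $\Pi$ consists of a string $a$ of $c_0m$ bits, a string $w$ of $c_0\ell$ bits, a proof $\pi$ for $\Gamma$, and a proof $\pi_{p,y}$ for each $\Gamma_{p,y}$. All these strings are arbitrary. The length of a table is $\Lambda\le|P|\cdot k^{O(d)}$. The {\em claim} of $\Pi$ is the pair $(j,x)\in{\cal U}$ whose codeword is closest to $w$, with ties broken in a fixed way. By the triangle inequality, the codeword of any other pair is at distance at least $\delta_0/2$ from $w$.

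Let $t$ be the smallest integer with $(1-\delta_0/2)^t\le 1/(6k(|Y|+1))$. Then $t=O(d\log k)$. A random string $\rho$ supplies the coins for the following tests.
\begin{itemize}
\item {\em Input-Test}$(X)$, for $X\subseteq P$, picks $t$ independent uniform positions of $a$. It accepts if $a$ agrees with $\mathrm{Enc}(X)$ in all of them.
\item {\em Member-Test} runs the verifier of $\Gamma$ independently $t$ times, on the input $(a,w\cdots w)$ and the proof $\pi$. It accepts if all the runs accept.
\item {\em Print-Test}$(p,y)$ does the same with the verifier of $\Gamma_{p,y}$, the input $w$, and the proof $\pi_{p,y}$.
\end{itemize}
Observe that the positions read by Input-Test$(X)$ depend on $\rho$, but not on $X$.

Let $\Pi$ be a table with claim $(j,x)$, and let $X\subseteq P$. A pair $(p,\rho)$ is {\em misleading} for $(\Pi,X)$ if, with the coins $\rho$, at least one of the following happens:\\
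(a) Print-Test$(p,y)$ accepts for some $y\neq f_p(j,x)$.\\
(b) $x\notin X$, and yet both Input-Test$(X)$ and Member-Test accept.

\begin{lem}\label{mislead}
For all $\Pi$, $X$ and $p$, the pair $(p,\rho)$ is misleading with probability at most $1/(6k)$.
\end{lem}
\begin{proof}
If $y\neq f_p(j,x)$, then every input accepted by $\Gamma_{p,y}$ is the codeword of a pair other than the claim. It is at distance at least $\delta_0/2$ from $w$. So Print-Test$(p,y)$ accepts with probability at most $2^{-t}\le(1-\delta_0/2)^t$.

Now suppose that $x\notin X$. If $a$ is at distance at least $\delta_0/2$ from $\mathrm{Enc}(X)$, then Input-Test$(X)$ accepts with probability at most $(1-\delta_0/2)^t$. Otherwise, $a$ is at distance at least $\delta_0/2$ from every other codeword. Consider an input accepted by $\Gamma$, which encodes $X'$ and $(j',x')$. Since $x'\in X'$, we have $X'\neq X$ or $(j',x')\neq(j,x)$. In both cases one of its halves is at distance at least $\delta_0/2$ from the respective half of $(a,w\cdots w)$, and so the total distance is at least $\eta$. Hence Member-Test accepts with probability at most $2^{-t}$. The lemma follows by a union bound over at most $|Y|+1$ events.
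\end{proof}

Next we reduce the number of random strings. Let $K=\lceil k(\Lambda+m+1)/|P|\rceil\le k^{O(d)}$ and $\Omega=P\times[K]$. The first component of $\omega\in\Omega$ is denoted $p_{\omega}$.

\begin{lem}\label{sample}
There are strings $\rho_{\omega}$, $\omega\in\Omega$, such that for every $\Pi$ and $X$, at most $|\Omega|/k$ elements $\omega$ have $(p_{\omega},\rho_{\omega})$ misleading for $(\Pi,X)$.
\end{lem}
\begin{proof}
Choose the strings independently at random. By Lemma \ref{mislead} and the Chernoff bound, a fixed pair $(\Pi,X)$ violates the assertion with probability at most $2^{-|\Omega|/k}\le2^{-\Lambda-m-1}$. There are at most $2^{\Lambda+m}$ such pairs.
\end{proof}
From now on these strings are fixed.

\subsection{Sites and Conflicts}
A {\em site} is a pair $(i,\omega)\in[k]\times\Omega$. It belongs to player $i$, and its point is $p_{\omega}$. A {\em state} of this site consists of a value $y=(y_1,y_2)\in Y$, and of an assignment of bits to the positions of a table which are read by Input-Test, Member-Test and Print-Test$(p_{\omega},y)$ with the coins $\rho_{\omega}$. We require that the latter two tests accept this assignment. The set of states does not depend on the inputs, and its size is at most
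$$Q=|Y|\cdot2^{t(1+2q_0)}\le k^{O(d)}.$$

Two distinct sites are {\em linked} if they belong to the same player or have the same $\omega$. States of two linked sites {\em conflict} in each of the following cases, and only in them.
\begin{itemize}
\item[(C1)] The sites belong to the same player, and the states assign different bits to some position.
\item[(C2)] The sites belong to the same player $i$, and for one of the two orderings of the sites the following holds. Denote their points by $p,p'$, and the values in their states by $y,y'$. There are a direction $j$ and an integer $s\ge1$ such that
$$p'=p+s\cdot j,\qquad y_1'-y_1=s\cdot\|j\|^2,$$
and Input-Test$(X_{i,j})$ rejects the assignment in the first state.
\item[(C3)] The sites belong to different players, and the states have different values $y$.
\end{itemize}
The inputs enter the construction only through (C2). A {\em selection} is a set of sites, together with a state for each of them, such that no two of these states conflict.

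\begin{lem}\label{complete}
If $X_1,\dots,X_k$ have a common element, then there is a selection that contains all $k|\Omega|$ sites.
\end{lem}
\begin{proof}
Let $(j^*,x^*)$ be a common element. For player $i$ take the table with $a=\mathrm{Enc}(X_{i,j^*})$ and $w=\mathrm{Enc}(j^*,x^*)$, and with correct proofs for $\Gamma$ and for all circuits $\Gamma_{p,f_p(j^*,x^*)}$. A site of this player with point $p$ gets the value $y=f_p(j^*,x^*)$, and copies its bits from the table. These are legal states, and (C1) and (C3) do not occur.

Suppose that $p'=p+sj$. Then $y'_1-y_1=s\langle j^*,j\rangle$. By (\ref{sphere}), this equals $s\|j\|^2$ only for $j=j^*$. But Input-Test$(X_{i,j^*})$ accepts. Hence (C2) does not occur either.
\end{proof}

\begin{lem}\label{sound}
If $X_1,\dots,X_k$ are pairwise disjoint, then every selection contains at most $4|\Omega|$ sites.
\end{lem}
\begin{proof}
By (C1), the assignments in the selected states of player $i$ extend to a single table $\Pi_i$. Let $(j_i,x_i)$ be its claim. Discard every selected site $(i,\omega)$ for which $(p_{\omega},\rho_{\omega})$ is misleading for $(\Pi_i,X_{i,j_i})$. By Lemma \ref{sample}, we discard at most $|\Omega|$ sites altogether. Since (a) does not happen at a remaining site $(i,\omega)$, its value is $y=f_{p_{\omega}}(j_i,x_i)$.

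First, consider a player $i$ with $(j_i,x_i)\notin X_i$. Since (b) does not happen, Input-Test$(X_{i,j_i})$ rejects at all its remaining sites. If two of them had points $p$ and $p+sj_i$ with $s\ge1$, then their values would satisfy $y'_1-y_1=s\|j_i\|^2$, and they would conflict by (C2). Partition $P$ into maximal arithmetic progressions with difference $j_i$. We have shown that the remaining sites of the player use at most one point of each progression. The first point of a progression has a coordinate which is at most $M$, so there are at most $(dM/L)\cdot|P|=|P|/k$ progressions. Thus the player has at most $K|P|/k=|\Omega|/k$ remaining sites. All such players together have at most $|\Omega|$.

Next, consider the players with $(j_i,x_i)\in X_i$. The inputs are pairwise disjoint, and so these players have distinct claims. Let $c_{\omega}$ be the number of these players whose site $(i,\omega)$ remains. By (C3), any two of them have claims with equal fingerprints at $p_{\omega}$. For a fixed pair of players this holds for at most $|\Omega|/L$ elements $\omega$. As $L\ge k^2$,
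$$\sum_{\omega}c_{\omega}\ \le\ \sum_{\omega}\left(1+\binom{c_{\omega}}{2}\right)\ \le\ |\Omega|+\binom{k}{2}\frac{|\Omega|}{L}\ \le\ 2|\Omega| .$$
The three bounds sum up to $4|\Omega|$.
\end{proof}

\subsection{From Selections to Colorings}
We now turn this gap into a gap in the chromatic number, by a variant of the shifting technique of \cite{LY94,KLS00}. It is important that this step creates no edges between sites that are not linked.

Let $r$ be a prime with $kQ<r\le2kQ$. Number the states of each site by elements of $[Q]$. Assign a distinct element $z\in\mathbb{F}_r$ to each pair $(\lambda,\xi)\in[k]\times[Q]$, and let $\sigma(\lambda,\xi)=(z,z^2,z^3)\in\mathbb{F}_r^3$. Since $r>3$, Newton's identities imply that a sum of three values of $\sigma$ determines the multiset of the three arguments.

The vertices of the graph $G_0$ are the triples $(v,\lambda,g)$, where $v$ is a site, $\lambda\in[k]$ is called the {\em type} of the vertex, and $g\in\mathbb{F}_r^3$. Their number is $n_0=k^2|\Omega|r^3$. Two vertices $(v,\lambda,g)$ and $(v',\lambda',g')$ are {\em comparable} if $\lambda\neq\lambda'$, and the sites $v,v'$ are equal or linked. A {\em witness} for two comparable vertices consists of a state $\xi$ of $v$ and a state $\xi'$ of $v'$ such that
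$$g-\sigma(\lambda,\xi)=g'-\sigma(\lambda',\xi'),$$
where $\xi=\xi'$ if $v=v'$, and $\xi,\xi'$ do not conflict if $v\neq v'$. Two distinct vertices are adjacent in $G_0$ if they have the same site and the same type, or if they are comparable and have no witness.

\begin{lem}\label{gap}
If $X_1,\dots,X_k$ have a common element, then $\chi(G_0)\le r^3$. If they are pairwise disjoint, then $\chi(G_0)\ge k\cdot r^3/7$.
\end{lem}
\begin{proof}
In the first case let $\xi_v$ be the state of $v$ in the selection of Lemma \ref{complete}. Color $(v,\lambda,g)$ by $g-\sigma(\lambda,\xi_v)\in\mathbb{F}_r^3$. Distinct vertices with the same site and type get distinct colors. If two comparable vertices get the same color, then the selected states are a witness for them. So the coloring is proper.

In the second case let $I$ be an independent set. Fix a witness for every comparable pair of vertices of $I$. Consider three pairwise comparable vertices $u_e=(v_e,\lambda_e,g_e)$ of $I$, $e=1,2,3$. Denote by $\xi_{ef}$ the state of $v_e$ in the witness for $\{u_e,u_f\}$. Then $g_e-g_f=\sigma(\lambda_e,\xi_{ef})-\sigma(\lambda_f,\xi_{fe})$. Summing over $(e,f)=(1,2),(2,3),(3,1)$ gives
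$$\sigma(\lambda_1,\xi_{12})+\sigma(\lambda_2,\xi_{23})+\sigma(\lambda_3,\xi_{31})
=\sigma(\lambda_1,\xi_{13})+\sigma(\lambda_2,\xi_{21})+\sigma(\lambda_3,\xi_{32}).$$
The two multisets of arguments coincide, and the three types are distinct. Therefore,
\begin{equation}\label{triangle}
\xi_{12}=\xi_{13}.
\end{equation}

The vertices of $I$ at one site have distinct types. Call a site {\em heavy} if it has at least four of them. At a heavy site $v$, by (\ref{triangle}), any two pairs of vertices that share a vertex have the same state as their witness. Hence all pairs at $v$ have the same state, which we denote $\xi_v$.

Let $v,v'$ be linked heavy sites. Pick vertices $u_1,u_2\in I$ at $v$ and $u_3,u_4\in I$ at $v'$ with four distinct types. Let $(\xi,\xi')$ be the witness for $\{u_1,u_3\}$. Applying (\ref{triangle}) to $u_1,u_2,u_3$ gives $\xi=\xi_v$. Applying it to $u_3,u_4,u_1$ gives $\xi'=\xi_{v'}$. So $\xi_v$ and $\xi_{v'}$ do not conflict. It follows that the heavy sites form a selection, and by Lemma \ref{sound} there are at most $4|\Omega|$ of them. Consequently,
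$$|I|\ \le\ k\cdot4|\Omega|+3\cdot k|\Omega|\ =\ 7k|\Omega|,$$
and $\chi(G_0)\ge n_0/(7k|\Omega|)=kr^3/7$.
\end{proof}

\subsection{The Simulation}
A vertex of $G_0$ belongs to the player that owns its site. An edge is a {\em cut edge} if its endpoints belong to different players.

\begin{lem}\label{cut}
The cut edges do not depend on the inputs, and the edges among the vertices of player $i$ depend only on $X_i$. Moreover, there is an absolute integer constant $c\ge1$ such that both $n_0$ and the number of cut edges are at most $k^{d(d+c)}$.
\end{lem}
\begin{proof}
The sets of states and the rule (C3) do not depend on the inputs, and (C2) refers only to the input of the owner of the two sites. The endpoints of a cut edge have the same $\omega$, and every $\omega$ appears in $k^2r^3$ vertices. So both quantities are at most $|\Omega|(k^2r^3)^2\le|P|\cdot k^{O(d)}$. Now use (\ref{sizes}).
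\end{proof}

We are ready to prove our main result.

\begin{thm}\label{lower}
There is an absolute constant $C$ such that the following holds for every fixed $0<\epsilon<1/C^2$ and all sufficiently large $n$. Suppose that a randomized algorithm runs for $T$ rounds with bandwidth $b$, and that on every $n$-vertex graph $G$ of diameter at most $2$ it outputs, with probability at least $2/3$, a proper coloring with at most $n^{\epsilon}\chi(G)$ colors. Then $T\cdot b\ge n^{1-C\sqrt{\epsilon}}$.
\end{thm}
\begin{proof}
Let $c$ be the constant of Lemma \ref{cut}, and set
$$C=4c+9,\qquad d=\lfloor1/\sqrt{\epsilon}\rfloor-c,\qquad k=\lfloor n^{1/(d(d+c))}\rfloor .$$
Then $d\ge3$ and $d(d+c)<1/\epsilon$. Hence $n^{\epsilon}<k/14$ for large $n$.

Given $X_1,\dots,X_k$, construct $G_0$. We have $n_0<n$, because the proof of Lemma \ref{cut} bounds even $n_0\cdot k^2r^3$ by $k^{d(d+c)}\le n$. Add $n-n_0-1$ isolated vertices, and then one vertex adjacent to all others. The new vertices belong to player $1$. The resulting graph $G$ has $n$ vertices, diameter at most $2$, and at most $2n$ cut edges. The IDs are fixed in advance. By Lemma \ref{cut}, each player knows the neighbors of all its vertices.

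The players simulate the algorithm on $G$, writing on the blackboard the messages sent over cut edges. Then they write the colors of all vertices. This takes $O(n\cdot Tb+n\log n)$ bits. Suppose that the algorithm succeeds. By Lemma \ref{gap}, if the inputs have a common element, then the number of colors used is at most $n^{\epsilon}(r^3+1)<kr^3/7$. If they are pairwise disjoint, then it is at least $kr^3/7$. So the players solve the problem of Fact \ref{disj}. By (\ref{sizes}),
$$n\cdot Tb+n\log n\ =\ \Omega\left(\frac{|J|\cdot|P|}{k\log k}\right)\ =\ \Omega\left(k^{2d^2-4d}\right)\ =\ \Omega\left(n^{2-(2c+4)/(d+c)}\right).$$
Since $d+c\ge1/(2\sqrt{\epsilon})$, the last exponent is at least $2-(C-1)\sqrt{\epsilon}$, which is greater than $1$. Hence $Tb=\Omega(n^{1-(C-1)\sqrt{\epsilon}})$, and the theorem follows.
\end{proof}

\section{Informed Network-Decompositions}\label{sc:informed}
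In this section $k\ge2$ is a constant parameter, unrelated to the number of players above, and the $O$-notation hides factors that depend on it. We work in an induced subgraph $H$ of the network, and communicate only over the edges of $H$. The vertices know an upper bound $N\le n$ on the number of vertices of $H$. Set
$$q=n^{1/k},\qquad D=3^k,\qquad h=2Dk,\qquad S=hk^2,\qquad \theta=2h(h+1)Sq .$$

\subsection{Procedure Trim}
Procedure Trim accepts an induced subgraph $H_0$ of $H$, and computes induced subgraphs $H_0\supseteq H_1\supseteq\dots\supseteq H_S$. Denote by $B_s(v,r)$ the ball of radius $r$ around $v$ in $H_s$. An {\em $r$-walk} is a sequence of $r+1$ vertices in which consecutive vertices are equal or adjacent. For $0\le r\le h$, let $W_s^r(v,u)$ be the number of $r$-walks from $v$ to $u$ in $H_s$. This number is symmetric in $v$ and $u$, it is at most $n^h$, and it is positive exactly when $u\in B_s(v,r)$.

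In iteration $s=0,\dots,S-1$, for each $r\in[h]$, every $r$-walk from $v$ to $u$ in $H_s$ gets a {\em weight} $w_s^r(v,u)$. It is the integer power of two that satisfies
\begin{equation}\label{weight}
1\ \le\ w_s^r(v,u)\cdot|B_s(v,r)|\cdot W_s^r(v,u)\ <\ 2 .
\end{equation}
(If there is no such walk, we set $w_s^r(v,u)=0$.) The {\em load} of a vertex $x$ in iteration $s$ is the sum, over all these walks, of the weight of the walk times the number of its visits to $x$. The graph $H_{s+1}$ is obtained from $H_s$ by deleting all vertices whose load exceeds $\theta$.

\begin{lem}\label{trim}
Procedure Trim deletes at most a $1/q$ fraction of the vertices of $H_0$. It can be executed in $O(1)$ rounds with messages of $O(N)$ words. In the end, for all $s\le S$ and $r\le h$, every vertex $x$ of $H_s$ knows $W_s^r(y,\cdot)$ for $y=x$ and for all neighbors $y$ of $x$ in $H_s$.
\end{lem}
\begin{proof}
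Let $\nu$ be the number of vertices of $H_0$. By (\ref{weight}), the $r$-walks that start at a given vertex have total weight less than $2$. So the loads in one iteration sum up to at most $2h(h+1)\nu$, and at most $\nu/(Sq)$ vertices are deleted in it. This proves the first assertion.

Let $\Gamma^+(x)$ consist of $x$ and its neighbors in $H_s$. The numbers of walks are computed, one value of $r$ per round, by
$$W_s^{r+1}(x,u)=\sum_{y\in\Gamma^+(x)}W_s^r(y,u).$$
(This is done for $s=S$ too.) Now $x$ knows its balls and the weights $w_s^r(x,\cdot)$. Let $F^{r,0}(x,u)=w_s^r(x,u)$, and compute in the same way $F^{r,e+1}(x,u)=\sum_{y\in\Gamma^+(x)}F^{r,e}(y,u)$. Then $F^{r,e}(x,u)=\sum_vw_s^r(v,u)W_s^e(v,x)$. Hence the load of $x$ equals
$$\sum_{r=1}^{h}\ \sum_{e=0}^{r}\ \sum_uF^{r,e}(x,u)\cdot W_s^{r-e}(x,u),$$
which $x$ can evaluate. All the numbers involved have binary expansions of $O(\log n)$ bits. A message contains $O(1)$ such numbers for each of at most $N$ vertices $u$.
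\end{proof}

\subsection{Procedure Route}
Suppose that $H_S$ is partitioned into clusters of strong diameter at most $D$. A {\em packet} is a word held by a source vertex, together with the ID of a destination in the same cluster. Procedure Route delivers packets. It may send them outside their cluster, and deleted vertices take part in forwarding them.

Consider a cluster $A$, and let $z$ be its vertex of smallest ID. For $i=0,\dots,k$, let
$$s_i=(k-i)hk,\qquad U_i=B_{s_i}(z,2Di).$$
Since $|U_0|=1$ and $|U_k|\le n=q^k$, there is an index $i<k$ with $|U_{i+1}|\le q|U_i|$. By Lemma \ref{trim}, $z$ knows all these sets. It broadcasts $i$ and $U=U_i$ inside $A$. The clusters are disjoint, and so this takes $O(1)$ rounds with messages of $O(N)$ words. Let $r=2Di+D\le h$.

\begin{lem}\label{stable}
For every $v\in A$ and $u\in U$ there is an index $s$, $s_{i+1}\le s<s_i$, with $0<W_s^r(v,u)\le q\cdot W_{s+1}^r(v,u)$. Any such index satisfies $|B_s(v,r)|\le q|U|$.
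\end{lem}
\begin{proof}
The distance between $v$ and $z$ is at most $D$ in $H_S$, and thus in every $H_s$. Therefore $W_{s_i}^r(v,u)\ge1$. On the other hand, $W_{s_{i+1}}^r(v,u)\le n^h=q^{hk}$. The number of walks does not increase with $s$, and $s_i-s_{i+1}=hk$. So in some step it drops by a factor of at most $q$. Finally, $B_s(v,r)\subseteq B_{s_{i+1}}(z,r+D)=U_{i+1}$.
\end{proof}

Let $s(v,u)$ be the smallest index given by Lemma \ref{stable}. Given $i$, each of the vertices $v$ and $u$ can compute it. A {\em random route} of $v$ is obtained by choosing $u\in U$ uniformly, and then a uniform $r$-walk from $v$ to $u$ in $H_{s(v,u)+1}$.

A packet from $v$ to $v'$ first follows a random route of $v$, and reaches a vertex $u$. Then it follows a uniform $r$-walk from $u$ to $v'$ in $H_{s(v',u)+1}$. Observe that the reversal of the second walk is distributed as a random route of $v'$. Distinct packets make independent choices. The walks are sampled step by step. When a packet at $x$ has $e$ steps left to a target $u$ in $H_{s+1}$, it moves to a vertex $y$, equal or adjacent to $x$ in $H_{s+1}$, with probability $W_{s+1}^{e-1}(y,u)/W_{s+1}^{e}(x,u)$. A header of $O(1)$ words suffices for this.

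\begin{lem}\label{route}
Suppose that every vertex is the source of at most $N$ packets, and the destination of at most $N$ packets. Then Procedure Route delivers all packets in $O(1)$ rounds, and with high probability it uses messages of $O(Nq^3)$ words.
\end{lem}
\begin{proof}
Consider a walk from $v$ to $u$ that can be a random route of $v$, and let $s=s(v,u)$. By Lemma \ref{stable} and (\ref{weight}), its probability is
$$\frac{1}{|U|\cdot W_{s+1}^r(v,u)}\ \le\ \frac{q^2}{|B_s(v,r)|\cdot W_s^r(v,u)}\ \le\ q^2\cdot w_s^r(v,u).$$
Fix a vertex $x$, and let every vertex of $H_S$ take one random route. Routes with $s(v,u)=s$ lie in $H_{s+1}$. So they can visit $x$ only if its load in iteration $s$ is at most $\theta$. In this case, by the inequality above, the expected number of their visits to $x$ is at most $q^2\theta$. Over all values of $s$ it is at most $Sq^2\theta$.

It follows that the expected number of visits of all packets to $x$ is at most $2NSq^2\theta=O(Nq^3)$. The packets are independent, and each makes at most $2h+2$ visits. By the Chernoff bound, the number of visits is $O(Nq^3)$ except with probability $2^{-q^3}$. A union bound over $x$ completes the proof, since a vertex sends only packets that visit it.
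\end{proof}

\subsection{Procedure Informed-Decompose}
It remains to bring the edges of a cluster $A$ to one vertex. There may be about $N^2$ of them, and so Lemma \ref{route} does not apply directly. However, a vertex of maximum degree in $G(A)$ has enough neighbors to share this burden. The entire procedure is given in Algorithm \ref{alg}.

\begin{algorithm}[H]
\caption{Procedure Informed-Decompose($H,N,k$)}\label{alg}
\begin{algorithmic}[1]
\FOR{phase $=1,\dots,k+1$}
\STATE $H_0:=$ the subgraph of $H$ induced by the vertices that are not clustered yet
\STATE compute $H_S$ by Procedure Trim
\STATE partition $H_S$ into labeled clusters by Fact \ref{beg}, and append the phase to each label
\FOR{each new cluster $A$, {\bf in parallel,}}
\STATE elect a vertex of maximum degree in $G(A)$ as the leader
\STATE the leader broadcasts inside $A$ the list $u_1,u_2,\dots$ of its neighbors in $G(A)$
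\STATE each $v\in A$ sends its $e$th edge in $G(A)$ to $u_e$, for all $e$, by Procedure Route
\STATE each $u_e$ forwards to the leader the edges that it has received
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

On line 4 the vertices outside $H_S$ are regarded as isolated. By Lemma \ref{trim}, at most $n/q^{k+1}<1$ vertices are left after the last phase, so all vertices get clustered. Adjacent clusters have distinct labels: by Fact \ref{beg} if they were formed in the same phase, and because of the appended phase otherwise.

By the choice of the leader, the vertex $u_e$ on line 8 always exists. Each vertex sends at most $N$ packets. Each $u_e$ receives at most one packet from every vertex of $A$, and hence at most $N$ packets. So Lemma \ref{route} applies. Lines 6, 7 and 9 use only the edges of $G(A)$, and take $O(1)$ rounds with messages of $O(N)$ words. We have obtained the following theorem.

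\begin{thm}\label{informed}
Let $k\ge2$ be a constant, and let $H$ be an induced subgraph of an $n$-vertex network with at most $N$ vertices, where $N$ is known. With high probability, Procedure Informed-Decompose computes an informed network-decomposition of $H$ with strong diameter at most $3^k$ and $O(n^{2/k}\log n)$ labels. It takes $O(1)$ rounds, uses only the edges of $H$, and has bandwidth $O(N\cdot n^{3/k}\log n)$.
\end{thm}

\section{Applications}
\subsection{Approximate Coloring with Sublinear Messages}
Fix $0<\delta<\epsilon\le1$, and let $k=\lceil7/\delta\rceil$. Split the vertices according to their IDs into $\lceil n^{\epsilon-3/k}\rceil$ groups, each of size at most $N=\lceil n^{1-\epsilon+3/k}\rceil$. The subgraphs induced by the groups are edge-disjoint, so we can invoke Theorem \ref{informed} in all of them in parallel. The leader of every cluster $A$ computes an optimal coloring of $G(A)$ with colors from $[\chi(G(A))]$, and broadcasts it inside $A$. This takes $O(N)$ words. The final color of a vertex consists of its group, the label of its cluster, and its color in the cluster.

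The endpoints of an edge differ in the first component if they are in distinct groups. They differ in the second one if they are in distinct clusters of one group, and in the third one otherwise. So the coloring is proper. Since $\chi(G(A))\le\chi(G)$, the number of colors is $O(n^{\epsilon-1/k}\log n)\cdot\chi(G)$. The bandwidth is $O(n^{1-\epsilon+6/k}\log n)$. This gives the following theorem.

\begin{thm}\label{upper}
For all fixed $0<\delta<\epsilon\le1$ and all sufficiently large $n$, an $n^{\epsilon}$-approximate minimum coloring of an $n$-vertex graph can be computed, with high probability, in $O(1)$ rounds with bandwidth $n^{1-\epsilon+\delta}$ and unlimited local computations.
\end{thm}

\subsection{The CONGEST Model and the Threshold}
A round with bandwidth $b$ can be simulated by $b$ rounds of the CONGEST model. Hence Theorems \ref{lower} and \ref{upper} bound the CONGEST complexity from both sides.

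\begin{col}
Let $C$ be the constant of Theorem \ref{lower}, and fix $0<\delta<\epsilon<1/C^2$. The randomized CONGEST complexity of $n^{\epsilon}$-approximate minimum coloring, with unlimited local computations, is $\Omega(n^{1-C\sqrt{\epsilon}}/\log n)$ and $O(n^{1-\epsilon+\delta})$.
\end{col}

Finally, the bandwidth in Theorem \ref{upper} is always less than $n$. On the other hand, given $0<\beta<1$, Theorem \ref{lower} shows that bandwidth $n^{\beta}$ forces a polynomial number of rounds for every $\epsilon<((1-\beta)/C)^2$. We conclude:

\begin{col}
Fix $\beta>0$, and allow unlimited local computations. Randomized constant-time $n^{\epsilon}$-approximation algorithms for minimum coloring with bandwidth $n^{\beta}$ exist for all constants $\epsilon>0$ if and only if $\beta\ge1$.
\end{col}

\begin{thebibliography}{99}
\bibitem{ARW17} A. Abboud, A. Rubinstein, and R. Williams. Distributed PCP theorems for hardness of approximation in P. {\em FOCS}, 2017.
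\bibitem{AMS12} N. Alon, A. Moitra, and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. {\em STOC}, 2012.
\bibitem{ASY25} S. Assadi, J. Sundaresan, and H. Yazdanyar. Coloring graphs with few colors in the streaming model. arXiv preprint, 2025.
\bibitem{AGLP89} B. Awerbuch, A. Goldberg, M. Luby, and S. Plotkin. Network decomposition and locality in distributed computation. {\em FOCS}, 1989.
\bibitem{BCD19} N. Bachrach, K. Censor-Hillel, M. Dory, Y. Efron, D. Leitersdorf, and A. Paz. Hardness of distributed optimization. {\em PODC}, 2019. arXiv:1905.10284.
\bibitem{B12} L. Barenboim. On the locality of some NP-complete problems. {\em ICALP}, 2012.
\bibitem{BEG15} L. Barenboim, M. Elkin, and C. Gavoille. A fast network-decomposition algorithm and its applications to constant-time distributed computation. arXiv:1505.05697, 2015.
\bibitem{B46} F. Behrend. On sets of integers which contain no three terms in arithmetical progression. {\em Proc. Natl. Acad. Sci. USA}, 32, 1946.
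\bibitem{BS08} E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. {\em SIAM J. Comput.}, 38(2), 2008.
\bibitem{BS92} P. Berman and G. Schnitger. On the complexity of approximating the independent set problem. {\em Inform. and Comput.}, 96(1), 1992.
\bibitem{CD18} K. Censor-Hillel and M. Dory. Distributed spanner approximation. {\em PODC}, 2018. arXiv:1802.03160.
\bibitem{CKP17} K. Censor-Hillel, S. Khoury, and A. Paz. Quadratic and near-quadratic lower bounds for the CONGEST model. {\em DISC}, 2017. arXiv:1705.05646.
\bibitem{CKS03} A. Chakrabarti, S. Khot, and X. Sun. Near-optimal lower bounds on the multi-party communication complexity of set disjointness. {\em CCC}, 2003.
\bibitem{CS22} Y.-J. Chang and H.-H. Su. Narrowing the LOCAL--CONGEST gaps in sparse networks via expander decompositions. {\em PODC}, 2022.
\bibitem{CR24} X. Coiteux-Roy et al. No distributed quantum advantage for approximate graph coloring. {\em STOC}, 2024.
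\bibitem{D07} I. Dinur. The PCP theorem by gap amplification. {\em J. ACM}, 54(3), 2007.
\bibitem{EGK20} Y. Efron, O. Grossman, and S. Khoury. Beyond Alice and Bob: improved inapproximability for maximum independent set in CONGEST. {\em PODC}, 2020. arXiv:2003.07427.
\bibitem{EN16} M. Elkin and O. Neiman. Distributed strong diameter network decomposition. {\em PODC}, 2016.
\bibitem{FGLSS96} U. Feige, S. Goldwasser, L. Lov\'asz, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. {\em J. ACM}, 43(2), 1996.
\bibitem{FHY26} N. Fleming, M. Hopkins, and Y. Yoshida. Sensitivity and locality lower bounds via low-soundness label cover. arXiv:2604.02582, 2026.
\bibitem{HRG22} B. Haeupler, H. R\"acke, and M. Ghaffari. Hop-constrained expander decompositions, oblivious routing, and distributed universal optimality. {\em STOC}, 2022.
\bibitem{KLS00} S. Khanna, N. Linial, and S. Safra. On the hardness of approximating the chromatic number. {\em Combinatorica}, 20(3), 2000.
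\bibitem{LS93} N. Linial and M. Saks. Low diameter graph decompositions. {\em Combinatorica}, 13(4), 1993.
\bibitem{LY94} C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. {\em J. ACM}, 41(5), 1994.
\bibitem{S96} D. Spielman. Linear-time encodable and decodable error-correcting codes. {\em IEEE Trans. Inform. Theory}, 42(6), 1996.
\bibitem{VB81} L. Valiant and G. Brebner. Universal schemes for parallel communication. {\em STOC}, 1981.
\bibitem{Z07} D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. {\em Theory of Computing}, 3, 2007.
\end{thebibliography}
\end{document}
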